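\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\glo}{\mathrm{G}}
\newcommand{\loc}{\mathrm{L}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\cl}{c_{\mathrm{lin}}}
\newcommand{\tc}{t_{\mathrm{c}}}
\newcommand{\linexp}{\operatorname{lin-exp}}

\title{On the Linear-Exponential Convergence of\\
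Weakly Contracting Dynamics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Centorrino, Davydov, Gokhale, Russo
and Bullo that \emph{globally weakly} and \emph{locally strongly contracting}
dynamics converge \emph{linear-exponentially}. The hypotheses and all the
constants are unchanged. We place equally spaced initial conditions on a ray
from the equilibrium and show, by a one-line induction, that their trajectories
reach the region of strong contraction one after another. The bound then
follows from the triangle inequality and the convexity of the exponential.
Finally, we show that a finer spacing yields a strictly larger linear decay
rate.
\end{abstract}

\section{Introduction}

\textit{Problem description and motivation:}
Many continuous-time algorithms for convex optimization never increase the
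distance between two trajectories, but shrink it exponentially only near the
minimizer. The two properties often hold in different norms. Such dynamics are
called globally weakly and locally strongly contracting (GW-LS-C). The main
theorem of Centorrino, Davydov, Gokhale, Russo and
Bullo~\cite[Theorem~III.6]{CDGRB} bounds their distance from the equilibrium by
an explicit function that is affine up to a crossing time and exponential
afterwards. Our goal is a simpler proof of this theorem.

\textit{Literature review:}
For contraction theory we refer to~\cite{LS,Bullo}. That local asymptotic
stability becomes global under weak contraction is known for flow
networks~\cite{LCS} and in more general settings~\cite{Coogan,CJB,WS}. A first
linear-exponential bound appears in~\cite{CGDRB}. It is sharpened
in~\cite{CDGRB}, and linear-exponential convergence is used for constrained
composite optimization in~\cite{CRBR}.

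The only earlier proof of the sharpened bound known to us is the one
in~\cite{CDGRB}. It is a \emph{restart} argument, whose qualitative form can be
found in~\cite[Lemma~8.1]{CJB}. At regular times, the current state is
projected radially onto a ball around the equilibrium, and a new comparison
trajectory is started there. The resulting estimates are accumulated into a
piecewise bound, which is then majorized. For equal norms, \cite{CDGRB} gives a
second proof, based on Dini derivatives, a saturated scalar equation and the
comparison lemma.

Another route from local to global convergence is to show that the basin of
attraction is open and closed; see, e.g., \cite[Appendix~C]{BGKK}. It gives no
rate. Chains of nearby points, the metric counterpart of such connectedness
arguments, are a classical tool in fixed point theory~\cite{Edelstein}.

\textit{Contributions:}
We prove~\cite[Theorem~III.6]{CDGRB}, with its exact constants, by making the
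connectedness argument quantitative. Our induction runs along the segment from
the equilibrium to the initial condition, rather than along the trajectory. All
comparison trajectories are fixed at time zero, and the inductive claim is only
that the $j$-th one is in the ball after $j$ time steps. Nothing is restarted
and no estimates are accumulated. The equal-norm theorem follows as a limit.
Additionally, in a section that the main proof does not need, we refine the
chain to obtain a larger linear decay rate than the one in~\cite{CDGRB}.

\section{Mathematical Preliminaries}

\subsection{Norms and Logarithmic Norms}
Given norms $\norm{\cdot}_\glo$ and $\norm{\cdot}_\loc$ on $\R^n$, let $a,b$ be
the smallest constants with $\norm{\cdot}_\glo\le a\norm{\cdot}_\loc$ and
$\norm{\cdot}_\loc\le b\norm{\cdot}_\glo$. Their product $k:=ab\ge1$ is the
\emph{equivalence ratio} of the two norms. Each norm induces a matrix norm and
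a \emph{logarithmic norm}
$\mu(A):=\lim_{\varepsilon\to0^+}(\norm{I_n+\varepsilon A}-1)/\varepsilon$.
We write $\overline{\mcS}$ for the closure of a set $\mcS$.

\subsection{Contraction Theory for Dynamical Systems}
We study the possibly time-varying system
\begin{equation}\label{eq:system}
\dot x(t)=f\bigl(t,x(t)\bigr),
\end{equation}
where $f\colon\R_{\ge0}\times\R^n\to\R^n$ is locally Lipschitz. Its Jacobian
$Df$ with respect to $x$ exists almost everywhere.

\begin{definition}[Infinitesimal contraction]
Let $\mcC\subseteq\R^n$ be open, convex and forward invariant. The field $f$ is
\emph{infinitesimally contracting on $\mcC$ with rate $c\ge0$} in a given norm
if $\mu(Df(t,x))\le-c$ for all $t\ge0$ and almost all $x\in\mcC$. The
contraction is \emph{weak} if $c=0$ and \emph{strong} if $c>0$.
\end{definition}

The only result we import is the basic estimate of contraction theory, which is
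also the starting point of~\cite{CDGRB}; see~\cite{LS,Bullo}, and~\cite{DPB}
for locally Lipschitz fields. If $f$ is infinitesimally contracting on $\mcC$
with rate $c\ge0$, then any two trajectories with $y(t),z(t)\in\mcC$ satisfy
\begin{equation}\label{eq:basic}
\norm{y(t+s)-z(t+s)}\le\e^{-cs}\norm{y(t)-z(t)}\qquad\text{for all }s\ge0.
\end{equation}

\section{Linear-Exponential Decay via a Chain of Initial Conditions}
\label{sec:main}

We first recall the bounding function and the hypotheses of~\cite{CDGRB}, where
our $c$ and $k$ are written $c_{\mathrm{exp}}$ and $k_{\loc,\glo}$.

\begin{definition}[Linear-exponential function]
For $q,\cl,c>0$ and $0\le\tc<q/\cl$, set
\[
\linexp(t\,;q,\cl,c,\tc):=
\begin{cases}
q-\cl t & \text{if } 0\le t\le\tc,\\
(q-\cl\tc)\,\e^{-c(t-\tc)} & \text{if } t>\tc.
\end{cases}
\]
\end{definition}
For each fixed $t$, this value depends continuously on the four parameters.

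\begin{assumption}\label{ass}
The following hold for two norms $\norm{\cdot}_\glo$, $\norm{\cdot}_\loc$ with
equivalence ratio $k$:
\begin{enumerate}[label=(A\arabic*),noitemsep,leftmargin=1.4cm]
\item\label{A1} on $\R^n$, the field $f$ is weakly infinitesimally contracting
in $\norm{\cdot}_\glo$;
\item\label{A2} on a forward-invariant set $\mcS$, it is infinitesimally
contracting in $\norm{\cdot}_\loc$ with rate $c>0$;
\item\label{A3} some $\xstar\in\mcS$ satisfies $f(t,\xstar)=0$ for all $t\ge0$.
\end{enumerate}
\end{assumption}

By~\ref{A1} and~\ref{A3}, trajectories are bounded and so exist for all future
times. From now on we abbreviate $\norm{\cdot}:=\norm{\cdot}_\glo$, and we set
\[
\tau:=\frac{\ln k}{c},\qquad
\psi(s):=\min\{1,k\e^{-cs}\}=\min\{1,\e^{-c(s-\tau)}\}\quad(s\in\R).
\]
The next lemma restates~\ref{A1} and~\ref{A2} in this one norm.

\begin{lem}[Distance between trajectories]\label{lem:distance}
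Under Assumption~\ref{ass}, any two trajectories $y,z$ of~\eqref{eq:system}
satisfy, for all $t,s\ge0$,
\begin{align}
\norm{y(t+s)-z(t+s)}&\le\norm{y(t)-z(t)},\label{eq:global}\\
\norm{y(t+s)-z(t+s)}&\le\psi(s)\norm{y(t)-z(t)}
\qquad\text{if } y(t),z(t)\in\overline{\mcS}.\label{eq:local}
\end{align}
\end{lem}
\begin{proof}
Inequality~\eqref{eq:global} is~\eqref{eq:basic} with rate zero. If
$y(t),z(t)\in\mcS$, then~\eqref{eq:basic} in the norm $\norm{\cdot}_\loc$ shows
that $w:=y-z$ obeys
$\norm{w(t+s)}\le a\e^{-cs}\norm{w(t)}_\loc\le k\e^{-cs}\norm{w(t)}$.
Together with~\eqref{eq:global}, this gives~\eqref{eq:local} on $\mcS$, and by
continuity of the flow on $\overline{\mcS}$.
\end{proof}

\subsection{Convergence with Respect to Different Norms}

We can now prove the main theorem.

\begin{thm}[{Linear-exponential convergence, \cite[Theorem~III.6]{CDGRB}}]
\label{thm:main}
Let Assumption~\ref{ass} hold. Let $r>0$ be any radius, for instance the
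largest, such that $\mcS$ contains every $z$ with $\norm{z-\xstar}<r$. Let $x$
be the trajectory with $x(0)=x_0$, and put $d:=\norm{x_0-\xstar}$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:in} If $x_0\in\mcS$, then $\norm{x(t)-\xstar}\le k\e^{-ct}d$ for
all $t\ge0$.
\item\label{it:out} If $x_0\notin\mcS$, then for every $0<\rho<1$ and all
$t\ge0$,
\[
\norm{x(t)-\xstar}\le\linexp(t\,;q,\cl,c,\tc),
\]
with
\begin{itemize}
\item linear decay rate $\cl=\dfrac{c\,r(1-\rho)}{\ln(k/\rho)}$;
\item intercept $q=d+r(1-\rho)\dfrac{\ln k}{\ln(k/\rho)}$;
\item crossing time
$\tc=\left\lceil\dfrac{d-r}{(1-\rho)r}\right\rceil\dfrac{\ln(k/\rho)}{c}
+\dfrac{\ln k}{c}$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{proof}
Translate so that $\xstar=0$. We use~\eqref{eq:local} only with $z\equiv0$. It
gives~\ref{it:in} at once, and it applies whenever $\norm{y(t)}\le r$.
For~\ref{it:out}, note that $d\ge r$ and put
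\[
\delta:=(1-\rho)r,\qquad h:=\ln(k/\rho)/c,\qquad T:=\lceil(d-r)/\delta\rceil.
\]
Then $\psi(h)=\rho$, and the constants in the statement are $\cl=\delta/h$,
$q=d+\cl\tau$ and $\tc=Th+\tau$.

\smallskip
\emph{The chain.}
For $j=0,1,\dots$, let $y_j$ be the trajectory with $y_j(0)=(r+j\delta)x_0/d$.
Then $\norm{y_j(jh)}\le r$. This is clear for $j=0$, and since $y_{j+1}$ stays
within $\delta$ of $y_j$ by~\eqref{eq:global}, induction and~\eqref{eq:local}
give
\begin{equation}\label{eq:chain}
\norm{y_{j+1}(jh+h)}\le\delta+\norm{y_j(jh+h)}\le\delta+\rho r=r.
\end{equation}
For $0\le j<T$, the trajectory $x$ stays within $d-r-j\delta$ of $y_j$. Hence
\begin{equation}\label{eq:compare}
\norm{x(jh+s)}\le d-r-j\delta+r\psi(s)\qquad\text{for all } s\ge0.
\end{equation}

\smallskip
\emph{Times $t<Th$.}
Write $t=jh+s$ with $0\le j<T$ and $0\le s\le h$. We have
$r\psi(s)\le r-\cl(s-\tau)$. Indeed, this holds on $[0,\tau]$, where $\psi=1$,
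and at $s=h$, where $r\psi(h)=r-\cl h$; so it holds on $[\tau,h]$, where $\psi$
is convex. Therefore~\eqref{eq:compare} gives
\[
\norm{x(t)}\le d-j\delta-\cl(s-\tau)=q-\cl t.
\]

\smallskip
\emph{Times $t\ge Th$.}
We have $\norm{x(Th)}\le d-T\delta\le r$, by~\eqref{eq:compare} with $j=T-1$
and $s=h$ (trivially if $T=0$). Since $d-T\delta=q-\cl\tc$,
inequality~\eqref{eq:local} gives
\[
\norm{x(t)}\le(q-\cl\tc)\min\{1,\e^{-c(t-\tc)}\}
\le\linexp(t\,;q,\cl,c,\tc).\qedhere
\]
\end{proof}

\begin{rem}[Comparison with the restart argument]
The step sizes $\delta$ and $h$ and the case $j=0$ of~\eqref{eq:compare} come
from~\cite{CDGRB}. There, the estimate for each later $j$ is derived from the
previous one, by projecting the current state, starting a new trajectory, and
testing whether the ball has been reached. Here~\eqref{eq:chain} replaces that
iteration. It does not involve the trajectory $x$, and each case
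of~\eqref{eq:compare} is then a single triangle inequality. We need neither the
contraction times and two appendix lemmas of~\cite{CDGRB} nor its piecewise
bound $g_{\mathrm B}$. The last two paragraphs of our proof also carry out the
final majorization, which~\cite{CDGRB} states without computation.
\end{rem}

\begin{rem}[A case that separates the two arguments]
Keep~\ref{A2} and~\ref{A3}, but in place of~\ref{A1} assume only that
$\norm{y(t)-z(t)}\le M\norm{y(0)-z(0)}$ for all trajectories and some $M>1$.
One step of the restart argument now bounds $\norm{x(h)-\xstar}$ by
$M(d-r)+\rho r$, which exceeds $d$ when $d$ is large. In contrast,
\eqref{eq:chain} holds unchanged for any spacing at most $\delta/M$. It gives
$\norm{x(t)-\xstar}\le r$ at time $t=\lceil M(d-r)/\delta\rceil h$.
\end{rem}

\subsection{Convergence with Respect to the Same Norm}

As observed in~\cite[Remark~III.10]{CDGRB}, the equal-norm bound is a limiting
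case. We include the verification.

\begin{cor}[{Equal norms, \cite[Theorem~III.4]{CDGRB}}]\label{cor:same}
In Theorem~\ref{thm:main}, suppose $k=1$. For all $t\ge0$, the distance
$\norm{x(t)-\xstar}$ is at most $\e^{-ct}d$ if $x_0\in\mcS$, and at most
$\linexp\bigl(t\,;d,cr,c,(d-r)/(cr)\bigr)$ if $x_0\notin\mcS$.
\end{cor}
\begin{proof}
The first bound is~\ref{it:in}. In~\ref{it:out} we have $\tau=0$ and $q=d$. As
$\rho\to1$, we get $\cl\to cr$ and $T\delta\to d-r$, so that
$\tc=T\delta/\cl\to(d-r)/(cr)$.
\end{proof}

\section{Faster Linear Decay from Finer Chains}

So far, we have waited a full time step $h$ between consecutive members of the
chain. But each link starts to shrink as soon as both its ends are in the ball,
so many short links can shrink at once. This gives a larger linear decay rate,
with no free parameter. Section~\ref{sec:main} does not depend on this result.

\begin{thm}[Improved linear decay rate]\label{thm:rate}
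In the setting of Theorem~\ref{thm:main}, let $x_0\notin\mcS$ and
$v:=cr/(1+\ln k)$. Then, for all $t\ge0$,
\[
\norm{x(t)-\xstar}\le
\linexp\Bigl(t\,;\,d+v\tau,\ v,\ c,\ \frac{d-r}{v}+2\tau\Bigr).
\]
\end{thm}
\begin{proof}
Take $\xstar=0$. By continuity, it suffices to prove the bound with an
arbitrary $\kappa>k$ in place of $k$. In this proof, $\tau$, $\psi$ and $v$ are
therefore computed from $\kappa$, while~\eqref{eq:local} remains available with
the factor $\min\{1,k\e^{-cs}\}$. Since $v(\tau+1/c)=r$,
\[
F(s):=v\int_s^\infty\psi(u)\,du=
\begin{cases}
r-vs & \text{if } s\le\tau,\\
(v/c)\,\e^{-c(s-\tau)} & \text{if } s\ge\tau.
\end{cases}
\]
Choose an integer $N\ge1$ so large that $\eta:=(d-r)/(Nv)$ satisfies
$k\e^{c\eta}\le\kappa$; in particular $\eta\le\tau$. Let $y_j$ be the
trajectory with $y_j(0)=(r+jv\eta)x_0/d$, and let $t_j:=\tau+j\eta$. We show by
induction that
\begin{equation}\label{eq:fine}
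\norm{y_j(t)}\le F(t-t_j)\qquad\text{for all }t\ge0.
\end{equation}
The case $j=N$ is the claim, because $y_N=x$ and $t_N=\tau+(d-r)/v$.

For $j=0$, inequality~\eqref{eq:local} gives $\norm{y_0(t)}\le r\psi(t)$. If
$t\le\tau$, then $r\psi(t)=r\le F(t-\tau)$. If $t=\tau+s$ with $s\ge0$, then
integrating $\psi(s+u)\ge\e^{-cs}\psi(u)$ over $u\ge0$ gives
$F(s)\ge r\e^{-cs}=r\psi(t)$.

Now assume~\eqref{eq:fine} for $j$. Then
$\norm{y_j(t_{j+1})}\le F(\eta)=r-v\eta$, and $y_{j+1}$ stays within $v\eta$ of
$y_j$. So both trajectories have norm at most $r$ at time $t_{j+1}$. It follows
that
\[
\norm{y_{j+1}(t)-y_j(t)}\le v\eta\,\psi(t-t_j)\qquad\text{for all }t\ge0.
\]
For $t\le t_{j+1}$ this is~\eqref{eq:global}, as $\psi(t-t_j)=1$. For
$t\ge t_{j+1}$ it follows from~\eqref{eq:local}, as
$k\e^{-c(t-t_{j+1})}\le\kappa\e^{-c(t-t_j)}$. Since $\psi$ is nonincreasing, we
conclude that
\[
\norm{y_{j+1}(t)}\le F(t-t_j)+v\eta\,\psi(t-t_j)\le F(t-t_{j+1}).\qedhere
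\]
\end{proof}

\begin{rem}[Comparison of the rates]
We have $v>\cl$ for every $0<\rho<1$, because
$(1-\rho)(1+\ln k)<\ln(1/\rho)+\ln k$. For $k=2$, for example,
$v\approx0.59\,cr$, while the best choice of $\rho$ gives
$\cl\approx0.37\,cr$. For $k=1$, Theorem~\ref{thm:rate} is the second bound of
Corollary~\ref{cor:same}. For $k>1$ its intercept exceeds $q$, so it
complements Theorem~\ref{thm:main} and does not replace it.
\end{rem}

\section{Conclusion}

We proved the linear-exponential bound for GW-LS-C dynamics, with its original
constants, from one chain of initial conditions and the identity
$\delta+\rho r=r$. A finer chain raised the linear decay rate to
$cr/(1+\ln k)$. For $k=1$ this rate is attained by the saturated scalar
equation of~\cite[Lemma~III.1]{CDGRB}. We do not know whether it is optimal for
$k>1$.

\end{document}
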